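# Hub networks: the boundary of tractable learning for closed classes of Bayesian network structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The characteristic imset turns learning a Bayesian network (BN) structure into linear optimization. For forests this gives the efficient method of Chow and Liu. We determine how far that success extends among *closed* classes of structures. These are the classes preserved by relabelling, by passing to submodels, by adding or removing independent variables, and by shortening unbranched chains.

We introduce *k-hub networks*. For fixed $k$, they can be learned in polynomial time, and their characteristic imset polytope has an extended formulation of polynomial size. We then prove that every closed class either consists of $k$-hub networks for some $k$, up to Markov equivalence, or contains arbitrarily large obstructions of one of five explicit types. In the second case learning is NP-hard, and for infinitely many $n$ the polytope on $n$ variables needs linear programs of size $2^{\Omega(n/\log n)}$. Thus, unless P = NP, one family of polynomial algorithms matches or exceeds the optimal score of every closed class that is learnable in polynomial time.

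## 1 Introduction

Studený, Hemmecke and Lindner (2010) represented a BN structure by a 0-1 vector, the *characteristic imset*. Every score equivalent and decomposable criterion is an affine function of this vector, so learning within a class of structures is a linear program. For forests they obtained a matroid polytope, which explains the procedure of Chow and Liu (1968). They suggested looking for generalizations of this case.

The known results treat particular classes. Learning is NP-hard for:

- two parents per node (Chickering, 1996);
- polytrees (Dasgupta, 1999) and paths (Meek, 2001);
- forests of bounded degree (Hemmecke, Lindner and Studený, 2010);
- bounded treewidth (Srebro, 2003; Korhonen and Parviainen, 2013).

Polynomial algorithms are known for:

- tree-augmented naive Bayes models (Friedman, Geiger and Goldszmidt, 1997);
- polytrees that become branchings after boundedly many arrow deletions (Gaspers et al., 2015);
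- moral graphs of bounded vertex cover number (Korhonen and Parviainen, 2015) or bounded dissociation number (Grüttemeier and Komusiewicz, 2022).

Some of the hardness results are easy to circumvent. The best path is hard to find, but the best forest is easy to find and scores at least as well. We therefore ask which classes are *contained* in a tractable one.

This paper answers the question for all closed classes, allowing as larger classes all *weakly closed* ones (Section 2.3). Closed classes include those defined by a bound on the number of parents, or by a minor-closed condition on the skeleton or moral graph that permits adding isolated nodes. Closure under disjoint unions is not assumed; it would exclude the positive results just listed.

The answer is an increasing sequence of classes $\mathcal H_k$, formed by the structures of $k$-hub networks. Each is learnable in polynomial time and by a linear program of polynomial size. Each tractable class listed above lies in one of them. A closed class that lies in none of them is NP-hard to learn and has no small linear program, and the same holds for every weakly closed class containing it. The statement about linear programs needs no complexity assumption. We do not classify exact optimization over the subclasses of $\mathcal H_k$.

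The algorithm combines the cycle contraction of Edmonds (1967) with a Steiner problem having few terminals (cf. Dreyfus and Wagner, 1971). The hardness proofs borrow two ideas. One is to use graphs excluded by the class itself as gadgets (Lewis and Yannakakis, 1980). The other is the hardness of paths avoiding forbidden pairs (Gabow, Maheshwari and Osterweil, 1976).

Section 2 fixes the terminology. Section 3 introduces hub networks and states the main theorem. Its three ingredients follow: the algorithm in Section 4, the structural result in Section 5 and the lower bounds in Section 6. The Conclusions list open questions.

## 2 Basic concepts

### 2.1 Graphical concepts

By a *graph* we mean an acyclic directed graph over a finite set $N$, with $n=|N|$. The parents of $v$ are denoted by $pa(v)$. Every node counts as its own ancestor. An *immorality* is an induced subgraph $a\to h\leftarrow b$. Two graphs are (Markov) *equivalent* iff they have the same adjacencies and immoralities (Verma and Pearl, 1991). Hence equivalent graphs have equivalent induced subgraphs.

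Suppose that $a\to x\to b$, that $x$ has no other neighbour, and that $b$ has no other parent. *Shortening* replaces these two arrows and $x$ by $a\to b$. Statistically, it marginalizes $x$.

A *petal at* $s$ is a pair $(u,v)$ such that $s$ and $u$ are distinct parents of $v$. We call $u$ its *tail* and $v$ its *head*. The petal is *free* if $u$ and $v$ meet no arrows other than $s\to v$ and $u\to v$.

### 2.2 Algebraic approach

We use the following facts from (Studený, Hemmecke and Lindner, 2010). For $A\subseteq N$ with $|A|\ge2$,

$$c_G(A)=|\{v\in A:\ A\setminus\{v\}\subseteq pa(v)\}|\in\{0,1\}. \tag{1}$$

Two graphs are equivalent iff their vectors $c_G$ coincide. Every score equivalent and decomposable criterion equals $\langle r,c_G\rangle$ plus a constant, where $r$ is the revised data vector. We abbreviate $c_G(\{a,b,h\})$ to $c(abh)$, and similarly for pairs.

*Learning in* a class $\mathcal C$ means maximizing $\langle r,c_G\rangle$ over its graphs on $N$, given $N$ and the non-zero rational entries of $r$. The convex hull of these vectors $c_G$ is denoted by $P_N(\mathcal C)$.

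The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear program whose feasible set projects onto $P$. It does not increase under taking faces or affine images.

### 2.3 Classes of structures

All classes are invariant under relabelling and equivalence. A class is *weakly closed* if it is preserved by taking induced subgraphs, adding isolated nodes and shortening. It is *closed* if it is also preserved by deleting arrows. By (Chickering, 2002), the last requirement means that the class contains every BN submodel of each of its members.

## 3 Hub networks

**Definition 1.** A graph is a *$k$-hub network* if there are sets $K\subseteq S\subseteq N$, $|S|\le k$, such that

1. every parent of a node of $K$ belongs to $K$;
2. every node $v$ satisfies $pa(v)\subseteq S$ or $|pa(v)\setminus K|\le1$.

The class of graphs equivalent to a $k$-hub network is denoted by $\mathcal H_k$.

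Thus $\mathcal H_0$ is the class of forest models. Deleting $S$ from the moral graph leaves a forest, so the treewidth is at most $k+1$. The tractable classes of Section 1 are covered as follows.

- For tree-augmented naive Bayes models, let $K=S$ consist of the class variable.
- For graphs close to branchings, let $K=\emptyset$ and let $S$ contain the parents of all nodes with several parents.
- If $X$ is a vertex cover of the moral graph, let $K=\emptyset$ and let $S$ consist of $X$ and its parents.
- If deleting $X$ from the moral graph leaves maximum degree one, let $K=S$ be the set of ancestors of $X$. Its size is bounded in terms of $|X|$, because in-degrees and path lengths are.

**Definition 2.** For $m\ge2$, an *$m$-obstruction* is a graph of one of five types. The first two are:

**(O1)** a node with $m$ pairwise non-adjacent parents;

**(O2)** a disjoint union of $m$ immoralities.

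The other three consist of a directed path from $t'$ to $t$ with at least $m$ arrows, called the *spine*, a node $s$ with $m$ petals, and the following:

**(O3)** $s=t$, and $t'$ has two new non-adjacent parents;

**(O4)** $t$ and $t'$ are the parents of a new node $w$, and either $s=w$ or $s$ is a new node with $w\to s$;

**(O5)** $s=t$, and there are also $m$ petals at $t'$.

All petals are pairwise disjoint and their heads are new nodes. A tail is either a new node or an inner node of the spine. It is not adjacent to the other parent of its head. There are no further arrows.

**Theorem 1.** *For a closed class $\mathcal C$, exactly one of the following holds.*

*(a) $\mathcal C\subseteq\mathcal H_k$ for some $k$.*

*(b) $\mathcal C$ contains $m$-obstructions for arbitrarily large $m$.*

*For fixed $k$, the class $\mathcal H_k$ is weakly closed, learning in it takes polynomial time, and $\mathrm{xc}(P_N(\mathcal H_k))$ is polynomial in $n$.*

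*In case (b), let $\mathcal D\supseteq\mathcal C$ be any weakly closed class. Then learning in $\mathcal D$ is NP-hard, and $\mathrm{xc}(P_N(\mathcal D))\ge2^{\Omega(n/\log n)}$ for infinitely many $n$. If in-degrees in $\mathcal D$ are bounded, maximizing the BIC criterion over $\mathcal D$ for an explicit database of binary variables is NP-hard as well.*

*Proof.* Theorem 3 below shows that (a) or (b) holds. The claims about $\mathcal H_k$ are Lemma 1 and Theorem 2. The claims about $\mathcal D$ are Theorem 4 and Lemma 3. If both (a) and (b) held, the two bounds on extension complexity would contradict each other for $\mathcal D=\mathcal H_k$. □

**Corollary 1.** *A closed class lies in a weakly closed class of polynomial extension complexity iff it lies in some $\mathcal H_k$. If P ≠ NP, this is also equivalent to lying in a weakly closed class learnable in polynomial time.*

For example, the moral graph of an obstruction (O3) becomes a forest after deleting $s$ and $t'$. So learning is already NP-hard when the moral graph must be within two node deletions of a forest. A few exceptional nodes are thus not enough for tractability; their position matters too.

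**Lemma 1.** *$\mathcal H_k$ is weakly closed.*

*Proof.* For an induced subgraph, intersect $S$ and $K$ with its node set. Adding isolated nodes is harmless.

Now let $a\to x\to b$ be shortened in $G$, and let $G'$ be a $k$-hub network equivalent to $G$. The edges $ax$ and $xb$ lie in no triangle and in no immorality. Hence in $G'$ the head of each of them has only one parent. In particular, $x$ has a child $y\in\{a,b\}$ in $G'$.

Contract $x\to y$ into $y$, and replace $x$ by $y$ in $S$ and $K$. The result is acyclic and satisfies Definition 1. It has the skeleton of the shortened $G$. Neither operation changes a parent set of size at least two, so by (1) the two results also agree on triples. They are therefore equivalent. □

## 4 Learning hub networks

The difficulty is that a node of $S$ may have many ancestors, and none of them may use that node as a parent. We first isolate this constraint.

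Consider a directed multigraph on $V\cup\{\rho\}$, possibly with cycles, in which no arc enters $\rho$. Every arc leaving $\rho$ has an integer *level*. Some nodes $p\in V$ are *terminals* with bounds $\lambda(p)$.

A *connector* is a set of arcs containing, for each terminal $p$, a path from $\rho$ to $p$ whose first arc has level below $\lambda(p)$. A spanning arborescence rooted at $\rho$ is *feasible* if it is a connector. We write $\delta(X)$ for the set of arcs entering $X$.

**Lemma 2.** *Let $\gamma\ge0$ be arc costs. Suppose that $x(\delta(X))\ge1$ for all non-empty $X\subseteq V$, and that $x$ dominates a convex combination of incidence vectors of connectors. Then some feasible arborescence costs at most $\langle\gamma,x\rangle$.*

*Proof.* We use induction on $|V|$. For each $v$, subtract the least cost of an arc entering $v$ from the costs of all these arcs. This lowers the cost of every arborescence by the same amount, and lowers $\langle\gamma,x\rangle$ by at least that amount. So we may select an arc of cost zero entering each $v$.

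Suppose the selected arcs contain a cycle. Contract it to one node, which inherits the smallest bound of a terminal on the cycle, if there is one. Discard the arcs between nodes of the cycle. The assumptions on $x$ persist, so induction gives a feasible arborescence of the contracted multigraph. Expand it by all but one arc of the cycle. This costs nothing. It preserves feasibility, since all nodes of the cycle are reached through the same first arc.

Otherwise the selected arcs form an arborescence. Take a cheapest connector $F$; it costs at most $\langle\gamma,x\rangle$. Search $F$ from $\rho$, processing the arcs leaving $\rho$ by increasing level and exhausting everything reachable through one arc before taking the next. The search tree reaches every terminal through a first arc of the least level possible in $F$.

Give each unreached node its selected arc. Following these arcs backwards leads to the search tree. We thus obtain a feasible arborescence that costs no more than $F$. □

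**Theorem 2.** *For fixed $k$, learning in $\mathcal H_k$ takes polynomial time and $P_N(\mathcal H_k)$ has polynomial extension complexity. The degrees of the polynomials are $O(k)$.*

*Proof.* A *plan* consists of an ordered set $S=\{s_1,\dots,s_q\}$ with $q\le k$, an initial segment $K=\{s_1,\dots,s_\kappa\}$, and a parent set for each node of $S$. These parent sets must obey Definition 1, and parents within $S$ must precede their children. Each $s_i$ has at most one parent outside $S$. So there are $O(n^{2k})$ plans, with a constant depending on $k$.

*Reduction to arborescences.* Fix a plan and put $V=N\setminus S$. Represent the possible parent sets of $v\in V$ by arcs:

- a set $B\subseteq S$ by an arc $\rho\to v$, whose level is the largest index in $B$, or 0 if $B=\emptyset$;
- a set $J\cup\{u\}$, with $J\subseteq K$ and $u\in V\setminus\{v\}$, by an arc $u\to v$.

If $p\in V$ is a parent of some $s_i$, make it a terminal whose bound is the least such $i$. Note that $i>\kappa$. There are at most $k$ terminals.

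Every $k$-hub network has a topological order beginning with $K$. For the resulting plan, its parent sets form a feasible arborescence. Indeed, the set $B$ on the first arc of the path to $p$ consists of ancestors of $p$.

Conversely, take a feasible arborescence and give each $v\in V$ the level of the first arc on its path. List $K$ first, then the nodes of level at most $\kappa$, then $s_{\kappa+1}$, then the nodes of level $\kappa+1$, and so on. Within each group follow the arborescence. All arrows point forward in this order, so we get a $k$-hub network. By (1), its characteristic imset is an affine function of the incidence vector of the arborescence.

*The algorithm.* The search in Lemma 2 shows that an inclusion-minimal connector is a tree whose leaves are terminals. Suppress its unbranched non-terminal nodes other than $\rho$. What remains is its *shape*, a tree on $\rho$, the terminals and at most $k$ further nodes. There are $O(n^k)$ shapes.

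For an arc $(i,j)$ of a shape, call a path from $i$ to $j$ *allowed* if $i\ne\rho$, or if its first arc has level below the bounds of all terminals in the subtree of $j$. A union of allowed paths, one for each arc of the shape, is a connector. Hence shortest path computations over all shapes find a cheapest connector.

Adding a constant to all costs makes them non-negative and does not affect which arborescence is best. The construction in Lemma 2 then runs in polynomial time, and it does not depend on $x$. Taking $x$ to be an optimal feasible arborescence shows that its output is optimal. We repeat this for all plans.

*The linear program.* For a plan and a shape, let $Q$ be the set of vectors $x$ such that

- $x(\delta(\{v\}))=1$ for every $v\in V$;
- for every $v\in V$, $x$ dominates a unit flow from $\rho$ to $v$ (cf. Wong, 1984);
- $x$ dominates a sum of unit flows, one for each arc $(i,j)$ of the shape, going from $i$ to $j$ and using only allowed arcs out of $\rho$.

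This description has polynomial size, and every feasible arborescence lies in $Q$ for some shape.

Let $x\in Q$. The second condition gives $x(\delta(X))\ge1$ for all non-empty $X\subseteq V$. Decompose each flow of the third condition into paths and cycles, and independently sample one path from each flow. The union is a random connector whose expected incidence vector is at most $x$. So Lemma 2 applies to $x$. By the first condition, it extends to costs of any sign. Thus no hyperplane separates $x$ from the feasible arborescences, and $x$ lies in their convex hull.

Therefore $P_N(\mathcal H_k)$ is the convex hull of the affine images of the $O(n^{3k})$ polytopes $Q$. It remains to use the bound $\mathrm{xc}(\mathrm{conv}\bigcup_iP_i)\le\sum_i(\mathrm{xc}(P_i)+1)$ of Balas (1998). □

## 5 Graphs without obstructions

**Theorem 3.** *For every $m\ge2$ there is $k$ such that every closed class without $m$-obstructions lies in $\mathcal H_k$.*

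*Proof.* Let $G$ belong to such a class. We may delete arrows and nodes freely when looking for an obstruction. By (O1), all in-degrees are below $m$.

Take a maximal family of disjoint triples $\{a,b,v\}$ with $a,b\in pa(v)$, and let $S_0$ be its union. By (O2), $|S_0|<3m$. Let $D$ consist of the nodes of $S_0$ with at least $10m$ pairwise disjoint petals. The main task is to re-orient $G$ so that $D$ has boundedly many ancestors. Throughout, "bounded" means in terms of $m$.

*Step 1. A directed path from a node with two or more parents to a node $s\in D$ has fewer than $m$ arrows.*

Otherwise use it as a spine, with two parents of its first node. Discard the at most four petals at $s$ that contain these parents, the first node, or the predecessor of $s$. No head of a petal lies on the path, by acyclicity. Any $m$ remaining petals complete an obstruction (O3).

*Step 2. Re-orientation.* Call a node *tree-like* if all its ancestors have at most one parent. The tree-like nodes form rooted trees that no arrow enters from outside. Changing the root of such a tree gives an equivalent graph with the same petals.

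By Step 1, an ancestor of $D$ that is not tree-like has a directed path to $D$ with fewer than $m$ arrows. There are boundedly many such ancestors. Call a tree-like node an *exit* if it is in $D$ or is a parent of one of them. There are boundedly many exits.

Re-root every tree containing an exit at an exit. Every tree-like ancestor of $D$ now lies on the path from a root to an exit.

*Step 3. Two exits $t_1,t_2$ of one tree are at distance less than $m$.*

Suppose not. There is a directed path $Q_i$ from $t_i$ to $D$, possibly trivial, whose only tree-like node is $t_i$. Its second node, if any, has at least two parents. By Step 1, $Q_i$ has at most $m$ arrows.

If $Q_1$ and $Q_2$ are disjoint, join them by the tree path between $t_1$ and $t_2$. This gives a path between two nodes of $D$ on which no two arrows meet head to head. It will be the spine of (O5).

Otherwise let $w$ be the first node of $Q_1$ on $Q_2$. The tree path and the parts of $Q_1,Q_2$ before $w$ form the spine of (O4). The rest of $Q_2$ leads from $w$ to a node $s\in D$.

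In both cases discard the petals that meet $Q_1\cup Q_2$ or a spine neighbour of an end of the spine. Each node of $D$ loses at most $2m+4$ petals. Enough remain to choose $m$ at each required node, all disjoint. Their heads are not tree-like, so they avoid the tree path.

Delete everything else. In case (O4), shorten the path from $w$ to $s$ to at most one arrow. Spine nodes now have no parents off the spine, so directing the spine from one end to the other preserves equivalence. We obtain an $m$-obstruction, a contradiction.

*Step 4. The sets $K$ and $S$.* Let $K$ be the set of ancestors of $D$ in the re-oriented graph. It is bounded by Steps 2 and 3.

For each $a\in S_0\setminus D$, choose a maximal family of disjoint petals at $a$. Let $S_1$ consist of $S_0$ and all nodes of these petals. Let $S$ consist of $K$, $S_1$ and the parents of the nodes of $S_1$. This set is bounded too.

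Suppose $v$ has two parents $a,b\notin K$. If $v\in S_1$, then $pa(v)\subseteq S$. Otherwise the maximality defining $S_0$ lets us assume $a\in S_0\setminus D$. For each other parent $u$ of $v$, the petal $(u,v)$ meets the family chosen at $a$, so $u\in S_1$. Again $pa(v)\subseteq S$. □

## 6 Classes with obstructions

Throughout this section $\mathcal D$ is a fixed weakly closed class, and constants may depend on it.

### 6.1 Faces that encode packings

A *triple system* $\mathcal T$ is a family of triples covering a ground set with three parts. Every triple has one element in each part, and two triples share at most one element. A *packing* is a subfamily of disjoint triples.

We construct faces in *rounds*. A round turns polynomially many inequalities, valid on the current face, into equations; we say that it *tightens* them. All our inequalities have coefficients $0,\pm1$ and involve only sets of size two and three.

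Call $\mathcal D$ *hard* if for every $\mathcal T$ one can construct a face of $P_N(\mathcal D)$, with $n=O(|\mathcal T|)$, whose projection to some coordinates is the convex hull of the packings. The construction must take polynomial time and a bounded number of rounds.

**Lemma 3.** *A hard class satisfies the three lower bounds of Theorem 1.*

*Proof.* Let $H$ be an undirected graph. Replace each vertex $i$ by a path on $2\max(1,\deg i)$ vertices, with edges coloured alternately 1 and 2. Represent each edge $ij$ by an edge of colour 3 between odd-numbered vertices of the two paths, using each vertex at most once.

Assign to each new vertex the triple of its edges, with private elements for missing colours. The packings of this triple system are the stable sets of the new graph. Tightening the constraints of the path edges makes all odd-numbered vertices of a path agree. So a face of $P_N(\mathcal D)$ projects onto the stable set polytope of $H$, and $n$ is linear in the size of $H$.

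Göös, Jain and Watson (2018) give graphs of bounded degree on $\nu$ vertices whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. This proves the bound on xc.

Add up the inequalities of each round, and weight the rounds by decreasing powers of a large polynomial. Add the size of the stable set with weight one. We get an integer vector $\omega$, with polynomially bounded entries, whose maximizers yield maximum stable sets of $H$. So learning is NP-hard.

For BIC we adapt the parity construction of Srebro (2003). Let in-degrees be at most $d$, let $\mathcal A$ be the family of sets of size $2,\dots,d+1$, and put $W=\max|\omega(A)|$. Take a $(2d+2)$-wise independent uniform sample $U$ in $\{\pm1\}^N$ with polynomially many rows $q$ (Alon, Babai and Itai, 1986). Write $x_A=\prod_{i\in A}x_i$. Let $U_A$ list twice each row of $U$ with $x_A=1$.

Form a database of $L$ blocks, with $k_A$ blocks equal to $U_A$ and the remaining ones equal to $U$. It has $R=Lq$ rows. Put $\varepsilon_A=k_A/L$ and $\varepsilon=\max\varepsilon_A$. Relative to the uniform distribution, the marginal on $B\in\mathcal A$ has density $1+\sum_{A\subseteq B}\varepsilon_Ax_A$. Its multiinformation is therefore $\frac12\sum_{A\subseteq B}\varepsilon_A^2+O(\varepsilon^3)$.

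The revised data vector of the likelihood is $R$ times the Möbius transform of the multiinformation. By (1), a binary model has dimension $n+\sum_Ac_G(A)$. Hence

$$r^{\mathrm{BIC}}(A)=\tfrac12R\varepsilon_A^2-\tfrac12\ln R+O(R\varepsilon^3).$$

Choose $k_A$ within one of $L\sqrt{(\ln R+2\omega(A)/W)/R}$. Then

$$r^{\mathrm{BIC}}(A)=\omega(A)/W+O\big(q(\ln R)^{3/2}R^{-1/2}\big).$$

For a sufficiently large polynomial $L$, we have $\sum_Ak_A\le L$ and each error is below $1/(4W|\mathcal A|)$. Every BIC maximizer then maximizes $\omega$. □

**Theorem 4.** *A weakly closed class that contains $m$-obstructions for arbitrarily large $m$ is hard.*

One of the five types occurs for arbitrarily large $m$. After preparing three tools, we treat (O3)–(O5) in Section 6.3 and (O1)–(O2) in Section 6.4.

### 6.2 Three tools

An *option* $(a,b;h)$ has the *head* $h$, the edges $ah$ and $bh$, and the triple $\{a,b,h\}$. A graph *realizes* it if $a,b\in pa(h)$.

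A *scheme* consists of options and of further edges, called *plain*. No plain edge lies in the triple of an option. The edge $bh$ of an option $(a,b;h)$ lies in the triple of no other option. Each option is of one of two kinds:

- *simple*: $ab$ is not an edge of the scheme, and $ah$ is an edge of no other option;
- *chained*: it has the form $(s,b;h)$, where some $(s,y;b)$ is a simple option, and $sh$ is an edge only of chained options with head $h$.

**Lemma 4.** *Boundedly many rounds give a face consisting of exactly those graphs of $\mathcal D$ in which every node has no parent, one parent along a plain edge, or just the two parents of one of its options. On this face, $c(abh)=1$ iff the option $(a,b;h)$ is realized.*

*Proof.* Impose $c(A)=0$ for all pairs and triples outside the scheme. Then the head of a plain edge has no second parent, and the head of a realized option has no third.

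For a simple option, $c(abh)=1$ means that it is realized. Tighten $c(abh)\le c(ah)$ and $c(abh)\le c(bh)$.

For a chained option with $c(sbh)=1$, one of its three nodes is a child of the other two. If this node is not $h$, then $s$ and $b$ are adjacent, so $(s,y;b)$ is realized. Then $s$ is not a child of $b$, and $b$ is not a child of $h$, a contradiction. So the option is realized. Finally tighten $c(sbh)\le c(bh)$ and $\sum_bc(sbh)\le c(sh)$.

Now non-plain edges occur only in realized options. Conversely, every graph described in the lemma satisfies all these equations. □

We *force* an option or a plain edge by setting its coordinate to 1.

The second tool exploits the limits of $\mathcal D$ itself. It provides a fixed graph that uses up all occurrences of the patterns which cannot be repeated indefinitely. Let $e_i$ denote a unit vector.

**Lemma 5.** *Let $G(b)$, $b\in\mathbb N^q$, be graphs such that $G(b)\in\mathcal D$ and $b'\le b$ imply $G(b')\in\mathcal D$. Suppose the coordinates in a set $I_0$ can be simultaneously arbitrarily large within $\mathcal D$. Then there are $I\supseteq I_0$ and a vector $b$ such that*

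1. *$G(b')\in\mathcal D$ whenever $b'$ agrees with $b$ outside $I$;*
2. *$G(b'+e_i)\notin\mathcal D$ whenever $b'\ge b$ and $i\notin I$.*

*Proof.* Take a maximal set $I\supseteq I_0$ of simultaneously unbounded coordinates. By maximality, only finitely many assignments to the other coordinates satisfy the first condition. Take a maximal such assignment. For each $i\notin I$, increasing coordinate $i$ leaves $\mathcal D$ once the coordinates in $I$ are large enough. Choose them large enough for all $i$. □

**Lemma 6.** *Suppose that for each $\mathcal T$ one can construct in polynomial time a scheme of linear size with the following properties. Its nodes include the ground elements. For each $\tau\in\mathcal T$ it has an option $\alpha_\tau$ and options $\beta_{\tau h}$ with heads $h\in\tau$, and everything else is forced. Moreover:*

1. *no graph on its face realizes both $\alpha_\tau$ and $\beta_{\tau h}$;*
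2. *for each packing, some graph on the face realizes all three $\beta_{\tau h}$ for the chosen triples, and $\alpha_\tau$ for the others.*

*Then $\mathcal D$ is hard.*

*Proof.* Tighten the inequalities saying that at most one of $\alpha_\tau,\beta_{\tau h}$ is realized. The three options $\beta_{\tau h}$ are then realized together or not at all. No node is the head of two realized options, so the coordinates of these options describe exactly the packings. □

### 6.3 Obstructions with a spine

If $\mathcal D$ has arbitrarily large obstructions (O3), we work with that type. When working with (O5), we may therefore fix $m_1$ such that $\mathcal D$ has no $m_1$-obstruction (O3).

**Frames.** A *frame* $F$ is built like an obstruction of the chosen type, but with any spine length and any number of petals at $s$. It has a distinguished arrow between two inner nodes of the spine. In type (O5) it has $m_1$ petals at $t'$, whose tails are adjacent neither to each other nor to $s$. Let $F(\ell)$ be obtained by subdividing the distinguished arrow with $\ell$ new nodes.

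There is a frame for which one of the following holds for all $\ell$:

**(I)** $\mathcal D$ contains $F(\ell)$ with $\ell$ added petals at $s$, whose tails are the new nodes;

**(II)** $\mathcal D$ contains $F(\ell)$ with $\ell$ added free petals at $s$.

To see this, take a large obstruction. In type (O5), keep just $m_1$ suitable petals at $t'$. Their tails cut the spine into boundedly many pieces; in the other types there is one piece.

If at least half of the petals at $s$ are free, keep only these and choose the longest piece. Otherwise choose the piece carrying most of their tails, keep only those petals, and shorten between their tails. Shorten every other piece to two arrows. The first and last inner nodes of the chosen piece, stripped of petals, become the ends of the distinguished arrow. Only finitely many frames arise, so one frame and one alternative occur with unbounded $\ell$. Deleting petals and shortening give every $\ell$.

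**The maze.** Add all singletons of the ground set to $\mathcal T$, obtaining $\mathcal T^+$. Packings of $\mathcal T$ correspond to partitions of the ground set into members of $\mathcal T^+$.

Create a pair of *twins* $u_\tau,u'_\tau$ for each $\tau\in\mathcal T^+$, and a pair $u_{h\tau},u'_{h\tau}$ for each $h\in\tau$. A *cell* consists of two junction nodes joined by internally disjoint routes.

- The cell of an element $h$ has one route for each $\tau\ni h$, with the single inner node $u_{h\tau}$.
- The cell of $\tau$ has two routes. One has the inner node $u_\tau$. The other has the inner nodes $u'_\tau$ and $u'_{h\tau}$, $h\in\tau$.

The *maze* consists of all cells in series. Insert it in place of the distinguished arrow, attached at both ends by paths of a large constant length $m_0$. The edges of the spine, of these paths and of the maze are plain; let $X$ be the set of their nodes. The edge $ws$ of (O4), if present, is also plain. The immoralities of the frame are simple options. Everything except the maze edges is forced.

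To every pair of twins $u,u'$ we attach a *switch*. All switches are of the same one of three kinds.

**(S1)** Allow also the edges $su,su',uu'$ and the triple $\{s,u,u'\}$. Impose $c(suu')=1$ and then tighten $c(su)+c(su')\ge1$. This leaves exactly one of the immoralities $s\to u\leftarrow u'$ and $s\to u'\leftarrow u$. The proof of Lemma 4 is unaffected for the other edges.

**(S2)** Add a node $y$ and the options $(s,y;u)$ and $(s,y;u')$. For a fixed $j\in\{1,2\}$, add also $j-1$ forced options $(s,y;v)$ with new heads.

**(S3)** Add nodes $y,y',v$, the simple options $(s,y;u)$ and $(s,y';u')$, and the chained options $(s,u;v)$ and $(s,u';v)$.

Call a twin *marked* if it is adjacent to $s$. With each kind of switch, a marked twin is a child of $s$ in an immorality and has no plain parent.

**Forcing a path.** Call a node of $X$ an *orphan* if it is not marked and has no plain parent. The number of orphans equals $|X|$ minus the number of plain edges present within $X$, minus the number of marked twins. It is thus an affine function of $c_G$.

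Follow plain parents backwards from $t$. Since $t$ is an ancestor of $s$, we never meet a marked node, so we end at an orphan. Hence there is at least one orphan. Tighten this inequality.

The backward path from $t'$ does not meet a marked node either. In (O3), $t'$ is itself an orphan. In (O4), it is an ancestor of $s$.

In (O5), suppose this path meets a marked node $x$. Then $x$ has a directed path to $t'$ with at least $m_0\ge m_1$ arrows. This path is induced, because the plain edges present form a forest and its other nodes are unmarked. The two parents of $x$ lie off the path and are adjacent to no other node of it; in (S1), a further adjacency of the twin of $x$ would close a directed cycle. The tails of the petals at $t'$ lie on the path, off the spine, or beyond the far end of the maze. So the path, the parents of $x$ and these petals induce an $m_1$-obstruction (O3), which was excluded.

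Both backward paths therefore end at the unique orphan. Their union contains an induced path $\Pi$ between $t'$ and $t$ on which no two arrows meet head to head. It contains no marked node, and no plain edge joins it to one. It traverses one route of every cell. Together with the frame, it induces a graph equivalent to $F(\ell)$ for some $\ell\ge m_0$.

**Reading off a packing.** In the cases below, each switch will *block* exactly one of its twins. The choice will be recorded by a coordinate of $c_G$, and $\Pi$ will avoid blocked twins.

Let $z_\tau$ and $z_{h\tau}$ indicate that the respective primed twin is blocked. Since $\Pi$ crosses every cell,

$$\sum_{\tau\ni h}z_{h\tau}\ge1,\qquad z_{h\tau}\le z_\tau. \tag{2}$$

After tightening (2), the sets with $z_\tau=1$ partition the ground set.

Conversely, a partition determines all the values $z$. The unblocked twins and the junctions then form one path through the maze. Its *intended graph* directs this path from $t'$ to $t$, uses no other maze edge, and sets the switches so that exactly the blocked twins are marked. Its only orphan is $t'$.

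To prove hardness it thus suffices to arrange the blocking and to check that the intended graphs belong to $\mathcal D$.

**Case (I).** Use (S1), and let the marked twin be the blocked one. An intended graph is $F(\ell)$ with petals on some of the new nodes, so it belongs to $\mathcal D$.

**Case (II).** A *$j$-star* is a new node $y$ with $j$ new children, each having $s$ as its second parent. A *chain* consists of new nodes $y,x,h$ with $pa(x)=\{s,y\}$ and $pa(h)=\{s,x\}$.

Let $G(b_0,\dots,b_4)$ be $F(b_0)$ with $b_j$ copies of the $j$-star for $j=1,2,3$, and with $b_4$ chains. Apply Lemma 5 with $I_0=\{0,1\}$. There are three possibilities.

*(i) $3\notin I$.* Choose $j\in\{1,2\}$ with $j\in I$ and $j+1\notin I$. Use the maze with (S2) and $m_0\ge b_0$, and add the stars and chains of $G(b)$ as forced options.

If both twins of a switch were marked, the switch would contain a $(j+1)$-star. Together with $\Pi$, the frame and the forced stars and chains, it would induce a graph excluded by Lemma 5. So at most one twin is marked. Tighten this inequality, and call the marked twin blocked. The intended graphs differ from $G(b)$ only in coordinates $0$ and $j$, so they belong to $\mathcal D$.

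*(ii) $3\in I$ and $4\notin I$.* No maze is needed. Force $G(b)$. For each triple add new nodes $x_\tau,y_\tau$ and the options

$$\alpha_\tau=(s,y_\tau;x_\tau),\qquad\beta_{\tau h}=(s,x_\tau;h).$$

Realizing both $\alpha_\tau$ and $\beta_{\tau h}$ would induce an additional chain, which is excluded. A packing adds only 1-stars, 3-stars and isolated nodes. So Lemma 6 applies.

*(iii) $4\in I$.* Call $p\ge0$ *attainable* if, for every $m$, the class $\mathcal D$ contains some $F(\ell)$, $\ell\ge m$, with $m$ chains and with $p$ petals at $s$ whose tails are distinct new nodes. Zero is attainable. If every $p$ is attainable, deleting the chains and shortening gives case (I).

Otherwise take the largest attainable $p$. The $p$ tails divide the new nodes into $p+1$ gaps, and one fixed gap is long for arbitrarily large $m$. Shorten the other gaps and absorb the $p$ petals into the frame. For the resulting frame $F'$:

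- $\mathcal D$ contains every $F'(\ell)$ with any number of chains;
- for sufficiently large $m_0$, it contains no $F'(\ell)$, $\ell\ge m_0$, with $m_0$ chains and one more petal at $s$ whose tail is a new node.

Use the maze in $F'$ with (S3), and force $m_0$ chains. In each switch, tighten the inequality saying that at most one option with head $v$ is realized. Call the twin that is a parent of $v$ blocked.

A blocked twin on $\Pi$ would be the tail of the extra petal just excluded. So $\Pi$ avoids blocked twins. An intended graph is $F'(\ell)$ with chains and isolated nodes, so it belongs to $\mathcal D$.

This proves Theorem 4 for (O3)–(O5).

### 6.4 The remaining obstructions

**Type (O1).** Take nodes $s,y,y'$ and $x_\tau$ for $\tau\in\mathcal T$. Forbid all edges that avoid $s$. Impose $c(yy's)=1$, and $c(x_\tau x_\sigma s)=0$ for distinct intersecting triples $\tau,\sigma$. The coordinate $c(yx_\tau s)$ indicates that $x_\tau$ is a parent of $s$. These coordinates describe exactly the packings.

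**Type (O2).** Write $+$ for disjoint union. Call a graph *abundant* if the disjoint union of any number of its copies belongs to $\mathcal D$. Let $W_j$ be a node with $j$ free petals. By assumption, $W_1$ is abundant.

*Suppose some $W_q$ is not abundant.* Let $Y(i,j)$ be an immorality $a\to h\leftarrow a'$ with $i$ further free petals at $a$ and $j$ at $a'$. Apply Lemma 5 to disjoint unions of the graphs $Y(i,j)$, $0\le i,j\le q$, with $I_0=\{(0,0)\}$. Choose $(i,j)\in I$ with $i+j$ largest. As $Y(i,j)$ is abundant, we have $i,j<q$.

Force $G(b)$. Give each ground element of the first part $i$ forced free petals, and each element of the second part $j$. Make every triple an option with its head in the third part.

Two realized triples cannot share their head. If they shared another element, they would induce $Y(i+1,j)$ or $Y(i,j+1)$ next to $G(b)$, which Lemma 5 excludes. Every packing can be realized, since it adds only induced subgraphs of copies of $Y(i,j)$. So $\mathcal D$ is hard.

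*Suppose every $W_i$ is abundant.* Let $Z(\ell,j)$ be a path $x_0\to\dots\to x_\ell$ in which each of $x_1,\dots,x_\ell$ has one more private parent, with $j$ free petals at $x_\ell$. We claim that, unless $\mathcal D$ is hard, $Z(\ell,j)+W_i$ is abundant for all $\ell\ge1$ and all $i,j$.

Since $Z(1,0)=W_1$ and $Z(\ell+1,0)=Z(\ell,1)$, it suffices to pass from $j$ to $j+1$. We may assume $i\ge j+3$. Apply Lemma 5 to disjoint unions of the abundant graph $U=Z(\ell,j)+W_i$ and of $Z(\ell,j+1)$, with $I_0$ consisting of the first coordinate. If both coordinates belong to $I$, the step is complete.

Otherwise force $G(b)$. For each triple $\tau$ take a copy of $Z(\ell,j)$, and denote its last path node by $x_\tau$. Force all its immoralities except the one with head $x_\tau$, which becomes $\alpha_\tau$. Put $\beta_{\tau h}=(x_\tau,y_{\tau h};h)$ with new nodes $y_{\tau h}$.

Realizing both $\alpha_\tau$ and $\beta_{\tau h}$ would induce an additional $Z(\ell,j+1)$, which is excluded. A packing adds only induced subgraphs of copies of $U$ and isolated nodes. By Lemma 6, $\mathcal D$ is hard. This proves the claim.

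Finally, deleting the private parents of $x_2,\dots,x_{m+1}$ from $Z(m+1,m)$ leaves an $m$-obstruction (O3). So Section 6.3 applies. This completes the proof of Theorem 4. □

## Conclusions

Hub networks mark the limit of the Chow–Liu method for closed classes. Such a class can be enlarged to a weakly closed class with a linear program of polynomial size exactly when it lies in some $\mathcal H_k$. Unless P = NP, polynomial-time algorithms have the same reach. In this sense the linear programming approach through characteristic imsets loses nothing.

Three questions remain open here. The first is for which closed subclasses of $\mathcal H_k$ the exact optimum can be found efficiently; forests of bounded degree show that it is not all of them. The second is whether the degree of the polynomial in Theorem 2 must grow with $k$. The third concerns classes that are not closed under submodels, such as decomposable models with limited cliques. Theorem 4 applies to any weakly closed class, but Theorem 3 does not, so a classification there needs further ideas.
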